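\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\HT}{P}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}

\title{A short analysis of efficient active learning of sparse halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit PAC active learning of $t$-sparse halfspaces in $\R^d$ under isotropic
log-concave distributions. \citet{Z18} proved that localized hinge loss minimization with
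hard thresholding tolerates small adversarial or bounded label noise and needs only
$O(t(\ln d+\ln\frac1\epsilon)^3\ln\frac1\epsilon)$ labels. We give a short proof of this
theorem, for the same algorithm and both noise conditions. The proof needs no bound on the
error outside the sampling band, no truncation of the examples, and no noiseless comparison
distribution. Its only outside tools are a two-sided bound on log-concave densities in
$\R^3$ and the textbook symmetrization and contraction inequalities. It also shows that
$O(t(\ln d+\ln\ln\frac1\epsilon)\ln\frac1\epsilon)$ labels suffice.
\end{abstract}

\section{Introduction}

An active learner sees unlabeled examples and chooses which of them to have labeled. When the
target is a halfspace in $\R^d$ that depends on only $t\ll d$ coordinates, one would like to
reach excess error $\epsilon$ in polynomial time, with a number of labels that is linear in
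$t$ and polylogarithmic in $d$ and $\frac1\epsilon$.

\citet{Z18} achieved this for isotropic log-concave distributions, under adversarial noise of
rate $\mu_1\epsilon$ or bounded noise of rate $\mu_2$, for numerical constants
$\mu_1,\mu_2>0$. Each epoch of the algorithm queries labels in a band around the current
decision boundary, minimizes a hinge loss near the current iterate, and keeps the $t$ largest
coordinates of the minimizer. The analysis is much longer than this description. It bounds the
error inside and outside the band by separate arguments, and compares noisy with noiseless
hinge losses over the whole constraint set. It also truncates the examples in order to apply a
concentration bound, and then controls the bias caused by truncation.

In this paper we prove the same theorem without these steps. Three observations replace them.
\begin{enumerate}
\item \emph{The error inside the band already controls the angle.} Project onto three
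dimensions that contain the target $u$, the current iterate $v$ and a candidate $w$. Within a
ball of constant radius, the whole wedge on which $u$ and $w$ disagree lies in the band, and
the density there is at least a constant. Hence the angle between $u$ and $w$ is at most a
constant times the mass of their disagreement in the band.
\item \emph{The effect of noise on the hinge loss matters only at the target.} For every other
vector we only need that the hinge loss dominates the 0-1 loss.
\item \emph{Conditioning on a band preserves exponential moments}, with a constant that does
not depend on its width. One Chernoff bound then gives uniform concentration, with two
logarithmic factors fewer than truncation gives.
\end{enumerate}

\section{Related work}

\paragraph{Attribute efficient active learning.}
The algorithm and the main theorem below are due to \citet{Z18}. So is the induction over
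epochs, in which thresholding keeps the target inside shrinking $\ell_1$ balls. Before that
work, the efficient algorithms of \citet{ABHZ16} used a number of labels polynomial in
$\frac1\epsilon$, and the method of \citet{ZC14} used $O(t\ln d\ln\frac1\epsilon)$ labels but
was not computationally efficient. Later, \citet{ZSA20} handled every bounded noise rate below
$\frac12$, and \citet{S21} gave an online algorithm for adversarial noise. Each treats one of
the two noise conditions, by a regret analysis of mirror descent together with a separate
initialization procedure. \citet{SZ21} extended the hinge loss method to malicious noise with
$\tilde O(t\ln^4\frac d\epsilon)$ labels, adding pruning and outlier removal. We do not
recover their guarantee for malicious noise or that of \citet{ZSA20} for large noise rates.

\paragraph{Margin-based localization.}
Sampling in shrinking bands goes back to \citet{BBZ07} and \citet{BL13}. Localized hinge loss
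minimization is due to \citet{ABL17}, from whom we also take the Cauchy--Schwarz bound on the
loss of noisy examples. These analyses split the error into a part inside the band and a part
outside it, as does the textbook account of \citet{BH20}.

Our first observation combines two ideas found in \citet{BL13}. Their Lemma~3 bounds the total
disagreement from below using the density near the origin. The proof of their Theorem~4 notes
that points of disagreement outside the band have large norm, and goes on to bound the mass of
those points. We simply discard them. Lower bounds inside a band also appear in analyses of
gradient methods \citep{DKTZ20,ZSA20,S21}, where the band is centered at the vector being
evaluated. Our bound holds for all candidates and one fixed band, which is what empirical risk
minimization requires. Our third observation strengthens the second moment bound of
\citet{ABL17}, and the way we use it is standard in empirical process theory.
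Table~\ref{tab:comp} compares our proof with the original.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Step & \citet{Z18} & This paper\\
\midrule
Band error to angle & tail bound outside the band, tuned bandwidth & a wedge inside the band\\
Label noise & noisy and noiseless losses compared on all of $W_k$ & hinge loss of $u$ only\\
Concentration & truncate, concentrate, undo the truncation & one Chernoff bound\\
First epoch & a separate case in most lemmas & the case $w_{-1}=0$\\
Labels in epoch $k$ & $O(t\ln^3\frac{d}{\epsilon\delta_k})$ & $O(t\ln\frac{d}{\delta_k})$\\
\bottomrule
\end{tabular}
\caption{The two analyses of Algorithm~\ref{alg:main}.}
\label{tab:comp}
\end{table}

\section{Preliminaries}

Let $D$ be a distribution on $\R^d\times\{-1,+1\}$. Throughout, its marginal $D_X$ is
isotropic log-concave: it has mean zero, identity covariance and a log-concave density. The
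learner may draw $x\sim D_X$ and may ask for a label $y\sim D_{Y|X=x}$. Let
$h_w(x)=\sign(w\cdot x)$ and $\err(h)=\P_D(h(x)\ne y)$, and let $h^*$ be a homogeneous
halfspace of least error. A vector is $t$-sparse if at most $t$ of its entries are nonzero.

\begin{definition}
$D$ has \emph{$t$-sparse $\nu$-adversarial noise} if $\err(h_u)\le\nu$ for some $t$-sparse
unit vector $u$.
\end{definition}

\begin{definition}
$D$ has \emph{$t$-sparse $\eta$-bounded noise}, where $\eta<\frac12$, if some $t$-sparse unit
vector $u$ satisfies $\P_D(y\ne h_u(x)\mid x)\le\eta$ for all $x$. In this case $h_u$ is Bayes
optimal.
\end{definition}

Both conditions include the realizable case. The hinge loss at scale $\tau$ is
$\ell_\tau(w,(x,y))=(1-y\,w\cdot x/\tau)_+$. The operator $\HT_t$ keeps the $t$ entries of
largest magnitude and sets the others to zero. We write $\theta(w,u)\in[0,\pi]$ for the angle
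between $w$ and $u$, with the convention $\theta(0,u)=\pi$, and $I(\cdot)$ for an indicator.
The notation $X\lesssim Y$ means $X\le CY$ for a numerical constant $C$. In label complexity
bounds, every logarithm is read as at least $1$.

We use two published results. The first is due to \citet{LV07} and, for the upper bound,
\citet{KLT09}. It is collected in \citet[Lemma~2(b),(c)]{BL13}.

\begin{fact}\label{fact:density}
There is a numerical constant $\alpha\in(0,1)$ such that the orthogonal projection of an
isotropic log-concave vector onto any three-dimensional subspace has a density $f$ with
\[
\alpha\, I(\|z\|_2\le\alpha)\;\le\; f(z)\;\le\;\alpha^{-1}e^{-2\alpha\|z\|_2}.
\]
\end{fact}

To apply this when $d<3$, append independent standard Gaussian coordinates to $x$ and zeros to
the weight vectors. For nonzero $w$ and $u$, the region where $h_w\neq h_u$ is a double wedge
that occupies a fraction $\theta(w,u)/\pi$ of each sphere about the origin. Integrating the
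upper bound on $f$ over it gives a numerical constant $C_1\in(0,1]$ with
\begin{equation}\label{eq:angle}
C_1\,\P(h_w(x)\ne h_u(x))\le\theta(w,u).
\end{equation}

\begin{fact}\label{fact:rad}
Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and increasing, and let $\sigma_1,\dots,\sigma_n$
be independent uniform signs.
\begin{enumerate}
\item[(a)] \textup{(Symmetrization; \citealp[Lemma~2.3.1]{VW96}.)} If $\xi_1,\dots,\xi_n$ are
iid and independent of the signs, and $\mathcal G$ is a class of integrable functions, then
\[
\textstyle
\E\,\Phi\big(\sup_{g\in\mathcal G}|\sum_i(g(\xi_i)-\E g(\xi_i))|\big)
\le\E\,\Phi\big(2\sup_{g\in\mathcal G}|\sum_i\sigma_ig(\xi_i)|\big).
\]
\item[(b)] \textup{(Contraction; \citealp[Theorem~4.12]{LT91}.)} If $T\subset\R^n$ is bounded
and each $\phi_i:\R\to\R$ is $1$-Lipschitz with $\phi_i(0)=0$, then
\[
\textstyle
\E\,\Phi\big(\sup_{a\in T}|\sum_i\sigma_i\phi_i(a_i)|\big)
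\le\E\,\Phi\big(2\sup_{a\in T}|\sum_i\sigma_ia_i|\big).
\]
\end{enumerate}
\end{fact}

Our function class is indexed continuously by a compact set, so its suprema are measurable.

\section{Algorithm}

Algorithm~\ref{alg:main} restates the algorithm of \citet{Z18}. Its constants $c_1,c_2,c_3$
are set in Appendix~\ref{app:constants} and satisfy $c_3\le1\le c_2$. The parameters of epoch
$k$ are
\[
b_k=c_22^{-k},\qquad \tau_k=c_32^{-k},\qquad r_k=2^{-k-3},\qquad
\delta_k=\frac{\delta}{(k+1)(k+2)}.
\]
The constraint sets are $W_0=\{w:\|w\|_2\le1,\ \|w\|_1\le\sqrt t\}$ and, for $k\ge1$,
\[
W_k=\{w:\|w-w_{k-1}\|_2\le r_k,\ \|w-w_{k-1}\|_1\le\sqrt{2t}\,r_k\}.
\]

\begin{algorithm}[ht]
\caption{Active learning of sparse halfspaces \citep{Z18}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE sparsity $t$, target error $\epsilon\in(0,1)$, failure probability $\delta\in(0,1)$.
\STATE $k_0\gets\lceil\log_2\frac1{C_1\epsilon}\rceil$ and $w_{-1}\gets0$.
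\FOR{$k=0,1,\dots,k_0$}
\STATE $n_k\gets\lceil c_1t(\ln d+\ln\frac1\epsilon+\ln\frac1{\delta_k})^3\rceil$.
\STATE Draw $n_k$ points from $D_X$ conditioned on $B_k=\{x:|w_{k-1}\cdot x|\le b_k\}$ and
query their labels. Call the labeled sample $S_k$.
\STATE $w_k'\gets$ a minimizer of $\sum_{(x,y)\in S_k}\ell_{\tau_k}(w,(x,y))$ over $w\in W_k$.
\STATE $w_k\gets\HT_t(w_k')/\|\HT_t(w_k')\|_2$.
\ENDFOR
\RETURN $\hat w=w_{k_0}$.
\end{algorithmic}
\end{algorithm}

Setting $w_{-1}=0$ gives $B_0=\R^d$, as in the original. Since $c_2\ge1$, every epoch,
including the first, satisfies
\begin{equation}\label{eq:W}
\|w-w_{k-1}\|_2\le b_k\quad\text{and}\quad\|w-w_{k-1}\|_1\le\sqrt{2t}\,b_k
\qquad\text{for all }w\in W_k.
\end{equation}
The algorithm is efficient because each epoch solves a convex program and each band has mass
$\Omega(\epsilon)$.

\section{Performance guarantees}

Here is the main theorem of \citet{Z18}, with the dependence on $\delta$ written out.

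\begin{theorem}\label{thm:main}
There are numerical constants $c_1,c_2,c_3>0$ and $\mu_1,\mu_2\in(0,\frac12)$ with the
following property. Let $D_X$ be isotropic log-concave, and let $D$ have either
\begin{enumerate}
\item $t$-sparse $\mu_1\epsilon$-adversarial noise, or
\item $t$-sparse $\mu_2$-bounded noise.
\end{enumerate}
Then, with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\hat w$ with
$\err(h_{\hat w})-\err(h^*)\le\epsilon$. It queries
$O(t(\ln d+\ln\frac1\epsilon+\ln\frac1\delta)^3\ln\frac1\epsilon)$ labels.
\end{theorem}

The proof uses the sample sizes only through inequality~\eqref{eq:n} in
Appendix~\ref{app:constants}, which smaller samples also satisfy. This gives the following
improvement, which we have not seen stated before.

\begin{corollary}\label{cor:main}
The error guarantee of Theorem~\ref{thm:main} still holds with
$n_k=\lceil c_1t\ln\frac{2d}{\delta_k}\rceil$. The algorithm then queries
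$O(t(\ln\frac d\delta+\ln\ln\frac1\epsilon)\ln\frac1\epsilon)$ labels.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}

We use one lemma for hinge loss minimization and one for thresholding. Both are proved in
Appendix~\ref{app:epoch}. Let $\Lambda_k=\ln\frac{2d}{\delta_k}$, and let
$\eta_k=\P_D(y\ne h_u(x)\mid x\in B_k)$ be the noise rate in the band.

\begin{lemma}\label{lem:epoch}
There is a numerical constant $A\ge1$, independent of $c_1,c_2,c_3$, such that the following
holds whenever $c_3\le 1\le c_2$. Condition on the epochs before $k$, and suppose that
$u\in W_k$ and $n_k\ge\Lambda_k$. Then, with probability at least $1-\delta_k$,
\begin{equation}\label{eq:epoch}
\theta(w_k',u)\le A\left[\tau_k+\frac{b_k^2}{\tau_k}
\left(\sqrt{\eta_k}+\sqrt{\frac{t\Lambda_k}{n_k}}\right)\right].
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:threshold}
If $\theta(w_k',u)\le2^{-k-5}$, then $\theta(w_k,u)\le2^{-k-4}$ and $u\in W_{k+1}$.
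\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both $\tau_k$ and $b_k^2/\tau_k$ are constant multiples of $2^{-k}$. Taking $c_3$ small, and
then $\mu_1,\mu_2$ small and $c_1$ large, makes the right side of~\eqref{eq:epoch} at most
$2^{-k-5}$ for all $k\le k_0$. Appendix~\ref{app:constants} gives the values.

We have $u\in W_0$, because $\|u\|_1\le\sqrt t$. Apply the two lemmas for $k=0,\dots,k_0$ in
turn. With probability at least $1-\sum_k\delta_k\ge1-\delta$ we obtain
$\theta(\hat w,u)\le2^{-k_0-4}\le C_1\epsilon/2$. By~\eqref{eq:angle},
$\err(h_{\hat w})\le\err(h_u)+\epsilon/2$. Under adversarial noise
$\err(h_u)\le\mu_1\epsilon\le\epsilon/2$, and under bounded noise $\err(h_u)=\err(h^*)$. In
both cases the excess error is at most $\epsilon$.

The label count $\sum_{k\le k_0}n_k$ is as claimed, since $k_0=O(\ln\frac1\epsilon)$ and
$\ln\frac1{\delta_k}=O(\ln\frac1\delta+\ln\ln\frac1\epsilon)$.
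\end{proof}

\section{Conclusions and future work}

The guarantee of \citet{Z18} follows from a single inequality per epoch, and that inequality
requires no control of the error outside the band. Log-concavity enters only through
Fact~\ref{fact:density}. The results therefore hold for every distribution whose
three-dimensional marginals obey those two density bounds, with constants that depend on
$\alpha$. Our argument leaves two questions unanswered.
\begin{itemize}
\item Is there a comparably short proof for bounded noise rates close to $\frac12$, the setting
of \citet{ZSA20}?
\item Can an efficient algorithm replace the product $t\ln d\ln\frac1\epsilon$ in
Corollary~\ref{cor:main} by the sum $t(\ln d+\ln\frac1\epsilon)$?
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Awasthi et~al.(2016)]{ABHZ16}
P.~Awasthi, M.-F. Balcan, N.~Haghtalab, and H.~Zhang.
Learning and 1-bit compressed sensing under asymmetric noise. In \emph{COLT}, 2016.

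\bibitem[Awasthi et~al.(2017)]{ABL17}
P.~Awasthi, M.-F. Balcan, and P.~M. Long.
The power of localization for efficiently learning linear separators with noise.
\emph{Journal of the ACM}, 63(6), 2017.

\bibitem[Balcan et~al.(2007)]{BBZ07}
M.-F. Balcan, A.~Broder, and T.~Zhang. Margin based active learning. In \emph{COLT}, 2007.

\bibitem[Balcan and Haghtalab(2020)]{BH20}
M.-F. Balcan and N.~Haghtalab. Noise in classification.
Chapter 16 of \emph{Beyond the Worst-Case Analysis of Algorithms}, 2020. arXiv:2010.05080.

\bibitem[Balcan and Long(2013)]{BL13}
M.-F. Balcan and P.~M. Long.
Active and passive learning of linear separators under log-concave distributions.
In \emph{COLT}, 2013. arXiv:1211.1082.

\bibitem[Diakonikolas et~al.(2020)]{DKTZ20}
I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Learning halfspaces with Massart noise under structured distributions. In \emph{COLT}, 2020.

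\bibitem[Klivans et~al.(2009)]{KLT09}
A.~R. Klivans, P.~M. Long, and A.~K. Tang.
Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions.
In \emph{APPROX-RANDOM}, 2009.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lov\'asz and Vempala(2007)]{LV07}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms.
\emph{Random Structures \& Algorithms}, 30(3):307--358, 2007.

\bibitem[Shen(2021)]{S21}
J.~Shen. On the power of localized Perceptron for label-optimal learning of halfspaces with
adversarial noise. In \emph{ICML}, 2021. arXiv:2012.10793.

\bibitem[Shen and Zhang(2021)]{SZ21}
J.~Shen and C.~Zhang. Attribute-efficient learning of halfspaces with malicious noise:
near-optimal label complexity and noise tolerance. In \emph{ALT}, 2021. arXiv:2006.03781.

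\bibitem[van~der Vaart and Wellner(1996)]{VW96}
A.~W. van~der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Zhang(2018)]{Z18}
C.~Zhang. Efficient active learning of sparse halfspaces. In \emph{COLT}, 2018.
arXiv:1805.02350.

\bibitem[Zhang and Chaudhuri(2014)]{ZC14}
C.~Zhang and K.~Chaudhuri. Beyond disagreement-based agnostic active learning.
In \emph{NIPS}, 2014.

\bibitem[Zhang et~al.(2020)]{ZSA20}
C.~Zhang, J.~Shen, and P.~Awasthi.
Efficient active learning of sparse halfspaces with arbitrary bounded noise.
In \emph{NeurIPS}, 2020. arXiv:2002.04840.

\end{thebibliography}

\appendix

\section{Choice of the constants}\label{app:constants}

Let $A$ be the constant of Lemma~\ref{lem:epoch}. Take any $c_2\ge1$ and any
$c_3\in(0,2^{-6}/A]$, for instance $c_2=1$ and $c_3=2^{-6}/A$. For $k\le k_0$ we have
$\min(b_k,1)\ge2^{-k_0}\ge C_1\epsilon/2$. So Lemma~\ref{lem:band} gives a numerical constant
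$\beta\in(0,1]$ with $\P(x\in B_k)\ge\beta\epsilon$. Set
\[
\gamma=\frac{c_3}{2^7Ac_2^2},\qquad \mu_1=\beta\gamma^2,\qquad \mu_2=\gamma^2,\qquad
c_1=\frac5{\gamma^2}.
\]
Under adversarial noise $\eta_k\le\mu_1\epsilon/(\beta\epsilon)=\gamma^2$, and under bounded
noise $\eta_k\le\mu_2=\gamma^2$. Since $\ln\frac d{\delta_k}\ge\ln2$, we have
$\Lambda_k\le2\ln\frac d{\delta_k}\le5\ln^3\frac d{\delta_k}$, and therefore
\begin{equation}\label{eq:n}
n_k\ge t\Lambda_k/\gamma^2 .
\end{equation}
Thus $n_k\ge\Lambda_k$, and the right side of~\eqref{eq:epoch} is at most
$2^{-k}A(c_3+2\gamma c_2^2/c_3)\le2^{-k-5}$.

\section{The guarantee for one epoch}\label{app:epoch}

\subsection{Proof of Lemma~\ref{lem:epoch}}

Here and in Appendix~\ref{app:conc} we drop the subscript $k$ and put $v=w_{k-1}$. Let $Q$ be
$D$ conditioned on $x\in B$, so that $S$ is an iid sample from $Q$. Let $L(w)$ and $\hat L(w)$
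be the means of $\ell_\tau(w,\cdot)$ under $Q$ and over $S$, and let $p=\P(x\in B)$.

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
We first bound the angle by the loss. If $y\,u\cdot x>0$ and $(u\cdot x)(w'\cdot x)\le0$, then
$\ell_\tau(w',(x,y))\ge1$. Under $Q$, the first condition fails with probability $\eta$. Both
$u$ and $w'$ are within distance $b$ of $v$, by~\eqref{eq:W}. Lemma~\ref{lem:wedge} below thus
gives
\begin{equation}\label{eq:lower}
\theta(w',u)\lesssim p\,\P_Q\big((u\cdot x)(w'\cdot x)\le0\big)\le p\,(L(w')+\eta).
\end{equation}

Next, $\hat L(w')\le\hat L(u)$ because $u\in W$. By Lemma~\ref{lem:conc}, with probability at
least $1-\delta_k$,
\begin{equation}\label{eq:erm}
L(w')-L(u)\lesssim\frac b\tau\sqrt{\frac{t\Lambda}n}.
\end{equation}

Finally, we bound the loss of the target. Pointwise,
\[
\ell_\tau(u,(x,y))\le I(|u\cdot x|\le\tau)+I(y\ne h_u(x))\Big(1+\frac{|u\cdot x|}\tau\Big).
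\]
Lemma~\ref{lem:band}, applied to the band of half-width $\tau$ around $u$, gives
$\P_Q(|u\cdot x|\le\tau)\lesssim\tau/p$. On $B$ we have $|u\cdot x|\le b+|(u-v)\cdot x|$ with
$\|u-v\|_2\le b$, so the moment bound of the same lemma gives $\E_Q(u\cdot x)^2\lesssim b^2$.
By Cauchy--Schwarz,
\begin{equation}\label{eq:upper}
L(u)\lesssim\frac\tau p+\eta+\frac b\tau\sqrt\eta .
\end{equation}
Substitute \eqref{eq:erm} and~\eqref{eq:upper} into~\eqref{eq:lower}. Since
$\eta\le\frac b\tau\sqrt\eta$, and $p\lesssim b$ by Lemma~\ref{lem:band}, we
obtain~\eqref{eq:epoch}.
\end{proof}

The next lemma is the reason that the error outside the band never has to be estimated.

\begin{lemma}\label{lem:wedge}
Let $u$ be a unit vector, and suppose that $\|u-v\|_2\le b$ and $\|w-v\|_2\le b$. Then
\[
\theta(w,u)\lesssim\P\big(|v\cdot x|\le b\ \text{ and }\ (u\cdot x)(w\cdot x)\le0\big).
\]
\end{lemma}

\begin{proof}
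Let $z$ be the projection of $x$ onto a three-dimensional subspace containing $u,v,w$. In this
subspace, the set
\[
K=\{z:\|z\|_2\le\alpha,\ (u\cdot z)(w\cdot z)\le0\}
\]
occupies a fraction $\theta(w,u)/\pi$ of the ball of radius $\alpha$. By our convention this is
also true for $w=0$. Fact~\ref{fact:density} gives $\P(z\in K)\ge\frac43\alpha^4\theta(w,u)$.

It remains to show that $K$ lies in the band. If $z\in K$, then $q\cdot z=0$ for some point $q$
on the segment from $u$ to $w$. By convexity $\|v-q\|_2\le b$. Hence
$|v\cdot x|=|(v-q)\cdot z|\le\alpha b\le b$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:threshold}}

\begin{proof}
The hypothesis implies $w_k'\ne0$. Cauchy--Schwarz on the support of $u$ gives
$u\cdot w_k'\le\|\HT_t(w_k')\|_2=w_k\cdot w_k'$. This says that
$\theta(w_k',w_k)\le\theta(w_k',u)$. By the triangle inequality for angles,
\[
\|w_k-u\|_2\le\theta(w_k,u)\le2\,\theta(w_k',u)\le2^{-k-4}=r_{k+1}.
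\]
The vector $w_k-u$ is $2t$-sparse, so $\|w_k-u\|_1\le\sqrt{2t}\,r_{k+1}$ as well.
\end{proof}

\section{Concentration of hinge losses in the band}\label{app:conc}

\begin{lemma}\label{lem:conc}
Suppose that $u\in W$ and $n\ge\Lambda$. With probability at least $1-\delta_k$,
\[
\sup_{w\in W}\big|(\hat L(w)-\hat L(u))-(L(w)-L(u))\big|
\lesssim\frac b\tau\sqrt{\frac{t\Lambda}n}.
\]
\end{lemma}

\begin{proof}
Let $Z$ be $n\tau$ times the supremum, and let $(x_1,y_1),\dots,(x_n,y_n)$ be the sample. Then
\[
\tau\ell_\tau(w,(x_i,y_i))-\tau\ell_\tau(u,(x_i,y_i))=\phi_i((w-u)\cdot x_i),
\]
where $\phi_i(a)=(\tau-y_iu\cdot x_i-y_ia)_+-(\tau-y_iu\cdot x_i)_+$ is $1$-Lipschitz and
vanishes at $0$. By~\eqref{eq:W}, $\|w-u\|_1\le R:=2\sqrt{2t}\,b$ for all $w\in W$.

Put $s=\alpha\sqrt{\Lambda/n}\le\alpha$ and $\lambda=s/(4R)$. Apply Fact~\ref{fact:rad}(a),
then Fact~\ref{fact:rad}(b) conditionally on the sample, and then H\"older's inequality:
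\[
\E e^{\lambda Z}
\le\E\exp\Big(4\lambda\sup_{w\in W}\Big|\sum_i\sigma_i(w-u)\cdot x_i\Big|\Big)
\le\E\exp\Big(s\Big\|\sum_i\sigma_ix_i\Big\|_\infty\Big)
\le2\sum_{j=1}^d\big(\E_Q\cosh(s\,x^{(j)})\big)^n.
\]
Here $x^{(j)}$ is the $j$th coordinate of $x$. The last step bounds the maximum over the $2d$
signed coordinates by their sum and uses independence.

Since $s\le\alpha$, comparing power series gives $\cosh(sa)\le1+(s/\alpha)^2e^{\alpha|a|}$ for
all real $a$. By Lemma~\ref{lem:band}, $\E_Q\cosh(s\,x^{(j)})\le1+C\Lambda/n$ for a numerical
constant $C$, so $\E e^{\lambda Z}\le2d\,e^{C\Lambda}$. By Markov's inequality,
$\lambda Z\le(C+1)\Lambda$ except with probability $2d\,e^{-\Lambda}=\delta_k$. On this event
$Z\lesssim R\sqrt{n\Lambda}$, and dividing by $n\tau$ proves the lemma.
\end{proof}

\section{An auxiliary lemma}

\begin{lemma}\label{lem:band}
Let $B=\{x:|v\cdot x|\le b\}$, where either $v$ is a unit vector and $b>0$, or $v=0$ and
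$b\ge1$. Then, for every unit vector $a$,
\[
\min(b,1)\lesssim\P(x\in B)\lesssim\min(b,1)
\qquad\text{and}\qquad
\E\big[e^{\alpha|a\cdot x|}\mid x\in B\big]\lesssim1 .
\]
In particular, $\E[(a\cdot x)^2\mid x\in B]\lesssim1$.
\end{lemma}

\begin{proof}
Let $m=\min(b,1)$. Project onto a three-dimensional subspace containing $v$ and $a$, and regard
$B$ as a subset of it. By Fact~\ref{fact:density},
\[
\alpha^4m\le\alpha\vol\big(B\cap\{\|z\|_2\le\alpha\}\big)
\le\P(x\in B)
\le\E\big[e^{\alpha|a\cdot x|}I(x\in B)\big]
\le\frac1\alpha\int_Be^{-\alpha\|z\|_2}\,dz
\lesssim m .
\]
The first inequality holds because the set contains a centered box with sides
$\alpha m,\alpha,\alpha$. For the last one, the integral is at most its value over $\R^3$, and
if $v$ is a unit vector it is also at most $2b\int_{\R^2}e^{-\alpha\|z\|_2}\,dz$. All terms of
the chain are therefore within constant factors of one another, which proves both bounds.
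\end{proof}

\end{document}
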